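# Exponential Gains and Limits of Network Model Averaging for Latent Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent space models are a standard tool for link prediction, and averaging their fits over the dimensions $1,\dots,M$ is an alternative to selecting one dimension. We determine how much averaging can gain when all these dimensions are too small. Suppose that the logits of the observed network lie in a window of fixed width, and that the population likelihood fits receiving weight lie strictly inside it. We show that averaging then reduces the squared error of the best single fit by a factor of at most $C^M$. For a sufficiently wide fixed window, we construct latent space networks on which the factor is at least $e^{cM}$. For fixed large $M$ and low but not extremely low edge density, $K$-fold edge cross-validation attains such a gain. With $M\asymp\log N$ on $N$ nodes, an oracle average can have loss $O_p(N\log N)$ while every candidate has loss at least $N^{3/2-\varepsilon}$. All candidates are global maximizers of a constrained likelihood.

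## 1 Introduction

A network records which pairs of units in a system interact. The record is often incomplete, so the connection probabilities of unobserved pairs have to be predicted. The latent space model of Hoff et al. (2002) does this by attaching a vector to each node, and Ma et al. (2020) developed likelihood methods for its inner-product form. The dimension of these vectors is unknown. It can be selected by the edge cross-validation (ECV) of Li et al. (2020), and Taing and Levin (2026) studied the effect of a wrong choice on spectral embeddings.

Alternatively, several fits can be combined. Li and Le (2021) proved oracle inequalities for mixtures of network estimators. Zhang et al. (2025) proposed NetMA, which averages latent space fits of dimensions $1,\dots,M$ using $K$-fold edge cross-validation. They gave conditions under which, with all candidates misspecified, NetMA is asymptotically as accurate as the best convex combination. No choice of weights can do better, so the remaining question is how good this benchmark is. Their conditions depend on the same question, because they require the benchmark loss to be large.

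For nested linear models, the gain from averaging is limited. Peng and Yang (2022) studied when it is a substantial fraction of the risk. Xu and Zhang (2022) and Cui and Yang (2026) showed that averaging can at most halve the risk of the best nested least squares fit. For low-rank models, Srebro and Jaakkola (2003) related logistic fitting to weighted low-rank approximation, whose solutions at different ranks need not be nested. To our knowledge, the effect of this on averaging over latent dimensions has not been quantified.

In this paper, we show that the largest possible gain is $e^{\Theta(M)}$ for population likelihood fits inside a sufficiently wide fixed window of logits. The bound on the gain does not require the network to follow a latent space model, while the examples do follow one. For fixed large $M$ and a range of low densities, the NetMA weights attain an exponential gain from one observed network. With $M\asymp\log N$ and oracle weights, the gain can reach $N^{1/2-\varepsilon}/\log N$.

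Two earlier ideas enter the construction. We average subset regressions of different sizes, as Breiman (1996) did empirically. We also encode a combinatorial problem in the weights of a low-rank approximation, as in the hardness proof of Gillis and Glineur (2011). Our encoding is different, since the weights must remain bounded and must arise from the logistic link.

## 2 Model Averaging for Pseudo-True Fits

### 2.1 Model framework

Let $A$ be the adjacency matrix of an undirected network on $N$ nodes, with independent edges $A_{ij}\sim\text{Bernoulli}(P_{ij})$ for $i<j$. Write $\sigma(x)=1/(1+e^{-x})$, $f(x)=\log(1+e^x)$ and $J=I-11^\top/N$. Scalar functions and scalar shifts act entrywise, and $\circ$ is the Hadamard product. We use $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

The $m$th candidate model is
$$\mathcal M_m=\{\alpha1^\top+1\alpha^\top+ZZ^\top:\ \alpha\in\mathbb R^N,\ Z\in\mathbb R^{N\times m}\}.\tag{1}$$
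A symmetric $\Gamma$ belongs to $\mathcal M_m$ exactly when $J\Gamma J$ is positive semidefinite of rank at most $m$. We call this rank the latent dimension.

Each pair is observed with a fixed probability $p\in(0,1)$. NetMA sets unobserved entries to zero, so its candidates are fitted to $pP$. Put $\Theta=\operatorname{logit}(pP)$, with diagonal entries included. For a sparsity level $\rho\in(0,1]$ and $\mu>0$, define the window
$$\mathcal B=\{\Gamma:\ \|\Gamma-\log\rho\|_{\max}\le\mu\}.$$
A pseudo-true fit $\Theta^*_{(m)}$ is any minimizer over $\mathcal M_m\cap\mathcal B$ of
$$\sum_{i,j}\{f(\Gamma_{ij})-pP_{ij}\Gamma_{ij}\},\tag{2}$$
and $P^*_{(m)}=\sigma(\Theta^*_{(m)})/p$. In our examples $\rho e^\mu\le p$, so the predictions need no truncation.

### 2.2 Model averaging criterion

Let $\mathcal W$ be the unit simplex in $\mathbb R^M$, with vertices $e_m$. Define
$$L^*(w)=\Big\|\sum_mw_mP^*_{(m)}-P\Big\|^2,\qquad \ell(w)=\Big(\frac p{\rho N}\Big)^2L^*(w),\qquad \ell_{\min}=\min_{m\le M}\ell(e_m).$$
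The gain of $w$ over the best single dimension is $\ell_{\min}/\ell(w)$.

### 2.3 Theoretical property

We begin with a lower bound on the loss of an average. It needs one assumption.

**Assumption 1.** *We have $\Theta\in\mathcal B$, and $\Theta^*_{(m)}$ lies in the interior of $\mathcal B$ whenever $w_m>0$.*

Assumption 1 asks that the logits be bounded and that the constraint be inactive for the fits being averaged. It places no condition on the rank or the eigenvalue gaps of $\Theta$.

**Theorem 1.** *For all $N$, $M$ and $\rho$, every $w\in\mathcal W$ satisfying Assumption 1 obeys*
$$\ell(w)\ge(8e^{2\mu})^{-4M}\,\ell_{\min}\qquad\text{and}\qquad \ell(w)\ge(\mu e^\mu)^{-2}\,\ell_{\min}^2.$$

The first inequality bounds the gain uniformly in the size and density of the network. The second is an elementary consequence of the score equations. The next theorem shows that neither the exponential order in $M$ nor the exponent 2 can be improved in general.

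**Theorem 2.** *Fix $\varepsilon\in(0,1/2)$. There are positive constants $\mu,\rho_0,c,M_0$, depending only on $p$ and $\varepsilon$, with the following property. Let $M\ge M_0$ and $0<\rho\le\rho_0$. Let $Q$ be the multiple of 4 in $\{M+2,\dots,M+5\}$, and let $N$ be a multiple of $Q$. Then there exist $P$, with $\Theta$ of the form (1) and latent dimension $Q-1$, and $w^\circ\in\mathcal W$ such that, for every choice of pseudo-true fits, Assumption 1 holds at $w^\circ$ and*
$$\ell(w^\circ)\le e^{-cM}\ell_{\min},\qquad \ell(w^\circ)\le\ell_{\min}^{\,2-\varepsilon},\qquad \ell_{\min}\le e^{-cM}.$$

In this example, each fit being averaged discards a stronger latent component and uses a weaker one as its proxy. Most of the resulting error is cancelled by a coarser fit with a much smaller weight. This cancellation repeats a number of times proportional to $M$.

**Remark 1:** To verify their Assumption 2, Zhang et al. (2025) identify the limiting fits, under additional conditions, with truncated eigendecompositions. This bounds $L^*(w)$ below by a constant times the sum of the squared eigenvalues of $J\Theta J$ beyond the $M$th. Our construction shows that bounded logits alone do not imply this bound. Under Assumption 1 and for fixed $\rho$, it holds with an additional factor $C^{-M}$, and an exponentially small factor is necessary.

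## 3 Model Averaging Prediction for Observed Networks

### 3.1 Model averaging criterion

Place each unordered pair of distinct nodes independently in $\Psi_1$ with probability $p$, and otherwise in $\Psi_2$. Both sets are regarded as symmetric. Let $A(\Psi_1)$ be $A$ with the entries outside $\Psi_1$ set to zero. The procedure has three steps.

**Step 1:** Obtain $\widehat\Theta_{(m)}$ by minimizing (2) over $\mathcal M_m\cap\mathcal B$, with $A(\Psi_1)$ in place of $pP$. Set $\widehat P_{(m)}=\sigma(\widehat\Theta_{(m)})/p$.

**Step 2:** Assign the pairs of $\Psi_1$ independently and uniformly to folds $G_1,\dots,G_K$. Obtain $\widetilde P^{[k]}_{(m)}$ by applying Step 1 to $\Psi_1\setminus G_k$, with $p$ and $\rho$ multiplied by $(K-1)/K$.

**Step 3:** Let $\widehat w$ minimize over $\mathcal W$ the criterion
$$CV(w)=\sum_{k=1}^K\sum_{(i,j)\in G_k}\Big(A_{ij}-\sum_mw_m\widetilde P^{[k]}_{(m),ij}\Big)^2.$$

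This is NetMA with independent sampling, exact constrained optimization, and every fit rescaled by its full sampling fraction. The prediction loss is
$$L(w)=\sum_{(i,j)\in\Psi_2}\Big(\sum_mw_m\widehat P_{(m),ij}-P_{ij}\Big)^2.$$

### 3.2 Theoretical property

We first show that data-driven weights can attain an exponential gain.

**Theorem 3.** *Fix $K\ge2$. There are constants $\mu,c,M_0>0$ such that, for each fixed $M\ge M_0$, there is $\rho_1>0$ with the following property. Let $N\to\infty$ through multiples of $Q$, with $(\log N)/N\le\rho\le\rho_1$. Then there are networks with $\operatorname{logit}(P)\in\mathcal M_{Q-1}$ for which, with probability tending to one,*
$$L(\widehat w)\le e^{-cM}\min_{m\le M}L(e_m).$$

The minimum on the right is taken with knowledge of $P$. Thus NetMA has this gain over every rule that selects one of the $M$ candidates, including ECV. We next let $M$ grow.

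**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$, and take $\mu$ and $\rho=\rho_0$ from Theorem 2. There is a sequence of networks from that theorem, with $N\to\infty$ and $M\asymp\log N$, such that*
$$L(w^\circ)=O_p(N\log N),\qquad \Pr\Big\{\min_{m\le M}L(e_m)\ge N^{3/2-\varepsilon}\Big\}\to1.$$
*Moreover, $L^*(w^\circ)=O(N)$, and every nonzero eigenvalue of $J\Theta J$ is at least $N^{3/4-\varepsilon}$.*

An average of underfitted models therefore attains the order $NM$ of the usual error bound for the correct model. The weights $w^\circ$ here are deterministic oracle weights. For pseudo-true fits under Assumption 1, the exponent $3/2$ is optimal: by Theorem 1 with fixed $\rho$, the bound $L^*(w)=O(NM)$ forces $\min_mL^*(e_m)=O(N^{3/2}M^{1/2})$.

**Remark 2:** To prove that the weights concentrate on correct models, Zhang et al. (2025, Assumption 3) require, among other things, that all averages of underfitted models have limiting loss much larger than $NM$. Suppose that $\rho$ is fixed, that $\Theta$ has the form (1), and that $\lambda_*$ is the smallest nonzero eigenvalue of $J\Theta J$. Each single underfitted model has such a loss once $\lambda_*\gg(NM)^{1/2}$. For averages satisfying Assumption 1, Theorem 1 gives $L^*(w)\ge c\lambda_*^4/N^2$, so $\lambda_*\gg N^{3/4}M^{1/4}$ suffices. Theorem 4 shows that the exponent $3/4$ cannot be lowered.

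## 4 Discussion

Although latent space models are nested, their likelihood fits can have errors that nearly cancel. Under Assumption 1 and for a sufficiently wide window, the largest resulting gain is exponential in the number of dimensions.

These are worst-case results. The window in our construction is wide, $c$ is very small and $M_0$ is very large, so we make no claim about the gain on typical data. We also do not show that projected gradient descent finds the global optimizers. It remains open whether exponential gains occur in narrow windows, and whether the weights actually fail to concentrate on a correct model added to the candidates of Theorem 4.

## SUPPLEMENTARY MATERIAL

## S Proof of Theoretical Results

### S.1 Proof of Theorem 1

The notation in this subsection is local, and $m$ ranges over indices with $w_m>0$. Put
$$R_m=\sigma(\Theta)-\sigma(\Theta^*_{(m)}),\qquad \Delta_m=\Theta-\Theta^*_{(m)},\qquad \delta_m=\|\Delta_m\|,\qquad \Omega=J\Theta J.$$
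Let $v$ be the minimum of $\sigma'$ on $[\log\rho-\mu,\log\rho+\mu]$, and let $\kappa=e^{2\mu}$. Since $|(\log\sigma')'|\le1$, we have $R_m=W_m\circ\Delta_m$, with entries of $W_m$ between $v$ and $\min(\kappa v,\rho e^\mu)$.

By Assumption 1, the score equations $R_m1=0$ and $R_mZ_m=0$ hold, where $Z_m$ contains the fitted latent vectors. Let $\Pi_m$ project onto the orthogonal complement of the columns of $(1,Z_m)$. Then $R_m=\Pi_mR_m\Pi_m$, $\Omega\Pi_m=J\Delta_m\Pi_m$ and $\langle R_m,\Omega\rangle=\langle R_m,\Delta_m\rangle$. Hence
$$\|\Omega\Pi_m\|\le\delta_m,\qquad \|R_m\|\le\kappa v\delta_m,\qquad \langle R_m,\Omega\rangle\ge\max\Big\{v\delta_m^2,\ \frac{\|R_m\|^2}{\rho e^\mu}\Big\}.\tag{3}$$
Averaging the last inequality and using $\|\Omega\|\le\mu N$ proves the second claim.

For the first claim, we replace $\Omega$ by a test matrix in which large gaps between scales are compressed. We may assume that $\delta=\min_m\delta_m>0$. Write $\Omega=\sum_i\omega_iu_iu_i^\top$ with $|\omega_1|\ge|\omega_2|\ge\cdots$, and set $\tau_i=(\sum_{j\ge i}\omega_j^2)^{1/2}$.

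The Eckart–Young theorem gives $\tau_{M+1}\le\delta$. Thus the numbers $\delta_m$ and $\max(\tau_i,\delta)$ take at most $2M$ distinct values $\delta=t_1<t_2<\cdots$. Let $B=8\kappa$, and divide these values into clusters by cutting wherever $t_{l+1}>Bt_l$. Define
$$s(t_1)=\delta,\qquad s(t_{l+1})=s(t_l)\min(t_{l+1}/t_l,B),\qquad \psi(t)=s(t)/t.$$
Then $\psi$ is nonincreasing and constant on clusters. The function $s$ is increasing, grows by the factor $B$ across each cut, and is at most $B^{2M-1}\delta$.

Assign $i$ to the cluster containing $\max(\tau_i,\delta)$, and put
$$T=\sum_i\psi(\max(\tau_i,\delta))\,\omega_iu_iu_i^\top.$$
A cluster with largest element $t$ contributes a matrix of norm at most $s(t)$. Together with all earlier clusters, it contributes at most $2s(t)$. In particular, $\|T\|\le2B^{2M-1}\delta$.

Fix $m$ and write $T-\psi(\delta_m)\Omega=H_-+H_+$, where the two terms come from clusters before and after that of $\delta_m$. The preceding bound gives $\|H_-\|\le2s(\delta_m)/B$.

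If $H_+\ne0$, let $i$ be the largest index assigned to a later cluster. Then $\tau_i>B\max(\delta_m,\tau_{i+1})$, so $|\omega_i|\ge\tau_i-\tau_{i+1}\ge B\delta_m/2$. Therefore
$$\|\Pi_mH_+\Pi_m\|\le\psi(\delta_m)\sum_{j\le i}|\omega_j|\|\Pi_mu_j\|^2\le\frac{2\psi(\delta_m)}{B\delta_m}\|\Omega\Pi_m\|^2\le\frac{2s(\delta_m)}B.$$
By (3),
$$\langle R_m,T\rangle\ge v\delta_ms(\delta_m)(1-4\kappa/B)\ge v\delta^2/2.$$
Consequently,
$$\Big\|\sum_mw_mR_m\Big\|\ge\frac{v\delta}{4B^{2M-1}}\ge B^{-2M}\min_m\|R_m\|.$$
Squaring gives the first claim. ∎

### S.2 Proof of Theorem 2

We construct a subset regression, turn it into a low-rank problem, and realize that problem in a network.

Fix a large $a$ with $\Lambda:=3a/2\le a^{1+\varepsilon/2}$. Further constants are chosen in the order $b,\nu,s_0,\mu,\rho_0,c_0,\zeta_0$. Generic constants $c,C$ may depend on those already chosen, but not on $n,k,M,N$ or $\rho$.

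**A subset regression.** For $n\ge4$, define an $n\times n$ matrix $V$ by letting $v=Vx$ have coordinates
$$v_1=x_1,\qquad v_2=x_2+x_1,\qquad v_j=\begin{cases}x_j+ax_{j-1},&j\ge3\text{ odd},\\ x_j+av_{j-1},&j\ge4\text{ even}.\end{cases}$$
Both $V$ and $V^{-1}$ are lower triangular with bandwidth two and bounded entries. Their spectral norms are therefore bounded.

Put $\beta=a/(2+2a^2)$. By comparing its two sides at $0$ and $a^{-2}$, we see that
$$\gamma^2=\beta(1-\gamma)(a\gamma-1/\Lambda)\tag{4}$$
has a root $\gamma\in(0,a^{-2})$. Set $y_1=a\beta(1-\gamma)-\gamma$ and $y_j=\Lambda^{j-2}$ for $j\ge2$. Note that $y_1\to1/2$ as $a\to\infty$. Define
$$r^1=\frac{1-y_1}2(e_2-e_1),\qquad r^k=\sum_{j<k}y_je_j+\beta y_k(e_{k+1}-ae_k)\quad(2\le k<n).$$
Finally, let
$$q(x)=\|y-Vx\|^2,\quad \lambda=V^{-1}y,\quad x^k=V^{-1}(y-r^k),\quad S_k=\{1,\dots,k+1\}\setminus\{k\}.$$

**Lemma 1.** *For sufficiently large $a$ and $1\le k<n$, the following hold.*

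*(i) Every $\lambda_j\ge1/3$. The vector $x^k$ vanishes on $S_k$, and its other coordinates are at least $\|r^k\|/3$.*

*(ii) If $x\ge0$ has at least $k$ zero coordinates, then $q(x)\ge\|r^k\|^2+c\|x-x^k\|^2$.*

*(iii) There is a probability vector $(\pi_1,\dots,\pi_{n-1})$ such that*
$$\Lambda^{-n}\Big\|\sum_k\pi_kr^k\Big\|+\Lambda^{-2n}\sum_k\pi_k\|r^k\|^2\le Ca^{-2n}.$$

*Proof.* For $k\ge2$, the vector $x$ vanishes on $S_k$ exactly when $v_1=\dots=v_{k-1}=0$ and $v_{k+1}=av_k$. For $k=1$, the condition is $v_2=v_1$. In each case, $r^k$ is the residual from projecting $y$ onto this subspace. With $\theta=a^2/(4+4a^2)$,
$$\|r^1\|^2=(1-y_1)^2/2,\qquad \|r^k\|^2=\sum_{j<k}y_j^2+\theta y_k^2\quad(k\ge2).$$
Thus $\|r^k\|^2\le0.6y_k^2$ for all $k$ when $a$ is large.

If $v\ge0$, then $x_j\ge v_j-av_{j-1}$ for $j\ge3$. This gives $\lambda_j\ge y_j/3$ for $j\ge3$ and $x^k_j\ge y_j/3$ for $j\ge k+2$. Also $\lambda_1=y_1$, $\lambda_2=1-y_1$ and $x^k_k\ge y_k$. This proves (i).

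If $x$ vanishes on $S_k$, then (ii) follows from Pythagoras' theorem. Otherwise $x$ vanishes on another $k$-element set, with largest element $t$. There are three cases.

- If $t=k$, then $v_k=0$, so $q(x)\ge y_k^2$.
- If $t\ge k+2$, then $x\ge0$ and $x_t=0$ imply $v_t\le av_{t-1}$. Hence $q(x)\ge\theta y_{t-1}^2\ge0.9y_k^2$.
- If $t=k+1$, then at most one of $x_1,\dots,x_{k+1}$ is nonzero, and its index $i$ is at most $k-1$. Unless $i=k-1$ is even, we have $v_{k+1}=0$ and $q(x)\ge y_{k+1}^2$.

In the remaining subcase, $v_j=0$ for $j<k-1$, and $(v_{k-1},v_k,v_{k+1})$ is a multiple of $(1,a,a^2)$. Computing the distance from $(1,\Lambda,\Lambda^2)$ to that line gives
$$\frac{q(x)-\|r^k\|^2}{y_{k-1}^2}\ge\frac{4a^2+25a^4+9a^6}{16(1+a^2+a^4)}-1-\theta\Lambda^2.$$
The right side tends to $9/16$ as $a\to\infty$. In all three cases, therefore, $q(x)\ge(1+c)\|r^k\|^2$. Since $\|V(x-x^k)\|^2\le2q(x)+2\|r^k\|^2$, part (ii) follows.

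For (iii), take the unnormalized weights
$$\pi_1=\frac{2y_1}{1-y_1},\qquad \pi_k=(1-\gamma)\gamma^{k-2}\quad(2\le k\le n-2),\qquad \pi_{n-1}=\gamma^{n-3}.$$
The first coordinate of $\sum_k\pi_kr^k$ is $-y_1+y_1=0$. The second is $y_1-a\beta(1-\gamma)+\gamma=0$. For $3\le j\le n-2$, the $j$th is
$$y_j\gamma^{j-3}\{\beta(1-\gamma)/\Lambda-a\beta(1-\gamma)\gamma+\gamma^2\}=0$$
by (4). The last two coordinates are $O((\Lambda/a^2)^n)$. Moreover, $\sum_k\pi_k\|r^k\|^2\le C(\Lambda/a)^{2n}$. The weights sum to at least one, so normalization preserves both bounds. ∎

**A low-rank problem.** For an integer $b\ge4$, write $D(x)=\operatorname{diag}(x)\otimes I_b$. The matrix $\Sigma=(V^\top V)^{-1}$ has bandwidth two. For $b>\|V\|_2^2$, Cholesky factorization gives
$$\Sigma-b^{-1}I=\sum_{j=1}^nh_jh_j^\top,$$
where $h_j$ is supported on $\{j,j+1,j+2\}\cap\{1,\dots,n\}$. Let $\mathcal G_j$ consist of all vectors in $\mathbb R^{nb}$ with entries $\pm1$ on the corresponding blocks and zero elsewhere. Define a self-adjoint operator $\mathcal S$ on symmetric matrices by
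$$\langle R,\mathcal SR\rangle=\|R\|^2+\sum_j\frac1{|\mathcal G_j|}\sum_{g\in\mathcal G_j}\{g^\top D(h_j)Rg\}^2.$$
Put $\mathcal Q(X)=\langle D(\lambda)-X,\mathcal S^{-1}(D(\lambda)-X)\rangle$.

**Lemma 2.** *For a sufficiently large constant $b$, every $X\succeq0$ of rank at most $b(n-k)$ satisfies*
$$\mathcal Q(X)\ge\mathcal Q(D(x^k))+c\|X-D(x^k)\|^2.$$

*Proof.* Write $R=D(r)+R'$, where the diagonal blocks of $R'$ have trace zero. The $j$th average over signs equals
$$b^2(h_j^\top r)^2+\sum_{s<t}\{D(h_j)_{ss}+D(h_j)_{tt}\}^2R_{st}^2,$$
with $s,t$ in the blocks used by $\mathcal G_j$. Thus $\mathcal SD(r)=bD(\Sigma r)$. On the orthogonal complement of these matrices, $\mathcal S$ has eigenvalues in $[1,C_1]$, where $C_1=1+6\|\Sigma\|_2$ does not depend on $b$.

Let $x_j\ge0$ be the average diagonal entry of the $j$th block of $X$. It follows that
$$\mathcal Q(X)\ge q(x)+C_1^{-1}\|X-D(x)\|^2,\qquad \mathcal Q(D(x^k))=\|r^k\|^2.\tag{5}$$
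Let $x'$ retain the $n-k$ largest coordinates of $x$ and set the others to zero. Let $u$ be the smallest retained coordinate, and let $t$ be the sum of the discarded ones.

For the convex function $\phi(z)=(z-u)_+^2$, Jensen's inequality shows that the sum of $\phi$ over the eigenvalues of $X$ is at least $b\sum_j\phi(x_j)$. Summing $z^2\ge\phi(z)+2uz-u^2$ over the $b(n-k)$ largest eigenvalues gives $\|X\|^2\ge b(\|x'\|^2+2ut)$. Since $s:=\|x-x'\|$ satisfies $s^2\le ut$,
$$\|X-D(x)\|^2=\|X\|^2-b\|x\|^2\ge but.\tag{6}$$

Put $\delta=\|x'-x^k\|$. By Lemma 1(i), $\|r^k\|\le3(u+\delta)$, so $q(x')^{1/2}\le C(u+\delta)$. Using Lemma 1(ii) and $s\le t$,
$$q(x)\ge\|r^k\|^2+c\delta^2-C(u+\delta)s\ge\|r^k\|^2+\tfrac c2\delta^2-C_2ut.$$
These constants do not depend on $b$. Choose $b\ge2C_1(C_2+1)$, and apply (6) to half of the last term in the inequality (5). This yields
$$\mathcal Q(X)-\|r^k\|^2\ge\tfrac c2\delta^2+s^2+(2C_1)^{-1}\|X-D(x)\|^2,$$
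and the triangle inequality proves the lemma. ∎

**The network.** Take $n=\lfloor Q/\{4(2\cdot8^b+b)\}\rfloor$, so that $n\asymp M$. For every $j$ and $g\in\mathcal G_j$, list the two vectors $\nu g$ and $\nu D(h_j)g$, and call them *partners*. The sum of the outer products of all listed vectors is diagonal, and is at most $I/2$ for a small constant $\nu$.

Add $nb$ multiples of coordinate vectors to make this sum equal to $I/2$. Pad the list with zero vectors to length $Q/4$. Now repeat every member twice, and call its two copies *twins*. The resulting vectors $u_i$ are the rows of a matrix $U$ with $U^\top U=I$.

For $s_0\in(0,1)$, define
$$s_{il}=\begin{cases}s_0,&i=l,\\ 2-s_0,&i,l\text{ are twins},\\ 1+(8\nu^4|\mathcal G_j|)^{-1},&i,l\text{ are copies of partners from }\mathcal G_j,\\ 1,&\text{otherwise}.\end{cases}$$
The departures from 1 on diagonal and twin entries cancel in the following sum, so
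$$\sum_{i,l}s_{il}(u_i^\top Ru_l)^2=\langle R,\mathcal SR\rangle.\tag{7}$$

Put $\zeta=\zeta_0\Lambda^{-n}$ and $F=I-UU^\top+(\zeta/2)UD(\lambda)U^\top$. For small $\zeta_0$, we have $0\prec F\preceq I$. Let $E_{il}$ be the smallest solution of
$$(e^{-E_{il}}+\rho^2e^{E_{il}})\cosh F_{il}=(1+\rho)^2s_{il}-2\rho.\tag{8}$$
We allow $\rho=0$, in which case $E_{il}=\log\cosh F_{il}-\log s_{il}$.

For $\rho\le\rho_0$, with $\rho_0$ small given $s_0$, continuity shows that the solution exists and $|E_{il}+\log s_{il}|\le1$. When $s_{il}=1$, we also have $0\le E_{il}\le F_{il}^2$, because $\log(e^{-x}+\rho^2e^x)$ has derivative at most $-1/2$ on $[0,1]$.

Each row has at most three other off-diagonal entries, and $\sum_lF_{il}^2\le1$. Hence the absolute off-diagonal row sums of $E$ are bounded independently of $s_0$. Choose $s_0\le(1+\nu^{-4})^{-1}$ small enough that diagonal dominance gives $E\succeq I$. Set $\mu=\log(1/s_0)+3$, and require $\rho_0e^\mu\le p$. Define
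$$\Phi=\begin{pmatrix}E+F&E-F\\E-F&E+F\end{pmatrix},\qquad Y=\frac1{\sqrt2}\begin{pmatrix}U\\-U\end{pmatrix}.$$
Then $\Phi\succ0$ and $\|\Phi\|_{\max}\le\mu-1$. Also $Y^\top1=0$ and $\Phi Y=\zeta YD(\lambda)$.

Let $Y_\perp$ be an orthonormal basis of the complement of the columns of $(1,Y)$. Then $Y_\perp^\top\Phi Y_\perp\succeq2I$. Using $J$ and $\mathcal M_m$ also for $Q\times Q$ matrices, we conclude that $J\Phi J$ has rank $Q-1$, with all nonzero eigenvalues at least $\zeta/3$.

Let $f_\rho(x)=\rho^{-1}\log(1+\rho e^x)$, with $f_0(x)=e^x$. Put $m_k=Q-1-bk\le M$ and
$$\mathcal K(\Gamma)=\sum_{i,l}\{f_\rho(\Gamma_{il})-f_\rho(\Phi_{il})-f_\rho'(\Phi_{il})(\Gamma_{il}-\Phi_{il})\}.$$

**Lemma 3.** *For small $\zeta_0$, there are $\Phi_k\in\mathcal M_{m_k}$ and numbers $\eta_k\le C\zeta\|r^k\|$ with $\|\Phi_k-\Phi\|\le2\eta_k$, such that*
$$\mathcal K(\Gamma)-\mathcal K(\Phi_k)\ge c\|\Gamma-\Phi_k\|^2-C\eta_k^4\tag{9}$$
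*for all $\Gamma\in\mathcal M_{m_k}$ with $\|\Gamma\|_{\max}\le\mu$, and*
$$\Big\|\sum_k\pi_kf_\rho'(\Phi_k)-f_\rho'(\Phi)\Big\|+\sum_k\pi_k\eta_k^2\le Ca^{-2n}.\tag{10}$$
*The constants $c,C$ do not depend on $\zeta_0$.*

*Proof.* Let $W=f_\rho''(\Phi)$ and $\|\Delta\|_W^2=\langle\Delta,W\circ\Delta\rangle$. Let $W^{-}$ be the entrywise reciprocal of $W$. Since $1/f_\rho''(x)=2\rho+e^{-x}+\rho^2e^x$, equations (7) and (8) give
$$Y^\top\{W^-\circ(YRY^\top)\}Y=(1+\rho)^2\mathcal SR.$$
Define the bounded linear map
$$\mathcal EH=(1+\rho)^{-2}W^-\circ\{Y(\mathcal S^{-1}H)Y^\top\}.$$
It satisfies $Y^\top(\mathcal EH)Y=H$. Whenever $Y^\top\Delta Y=H$, orthogonality gives
$$\|\Delta\|_W^2=\|\Delta-\mathcal EH\|_W^2+(1+\rho)^{-2}\langle H,\mathcal S^{-1}H\rangle.$$

Call a symmetric $\Delta$ feasible if $\zeta D(\lambda)-Y^\top\Delta Y$ is positive semidefinite of rank at most $b(n-k)$. The matrix $\Delta_k=\zeta\mathcal ED(V^{-1}r^k)$ is feasible. By Lemma 2, every feasible $\Delta$ satisfies
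$$\|\Delta\|_W^2-\|\Delta_k\|_W^2\ge c\|\Delta-\Delta_k\|^2.\tag{11}$$
Set $\eta_k=\|\Delta_k\|$, so that $\eta_k\le C\zeta\|r^k\|\le C\zeta_0$.

For $\|\Delta\|\le1$, write $B=Y_\perp^\top\Delta Y$ and define
$$\Xi(\Delta)=YB^\top\{Y_\perp^\top(\Phi-\Delta)Y_\perp\}^{-1}BY^\top,\qquad \Gamma(\Delta)=\Phi-\Delta+\Xi(\Delta).$$
Taking a Schur complement in the basis $(Y_\perp,Y)$ shows that $\Gamma(\Delta)\in\mathcal M_{m_k}$ exactly when $\Delta$ is feasible. Put $\Phi_k=\Gamma(\Delta_k)$.

The map $\Xi$ takes values in the $(Y,Y)$ block and does not depend on that block. So for small $c_0$, every $\Gamma$ within distance $c_0$ of $\Phi$ equals $\Gamma(\Delta)$, where $\Delta=\Phi-\Gamma+\Xi(\Phi-\Gamma)$ has norm at most $2c_0$.

We have $\|\Xi(\Delta)\|\le\|\Delta\|^2$, and the derivative of $\Xi$ has norm $O(\|\Delta\|)$. Entrywise Taylor expansion gives
$$\|f_\rho'(\Gamma(\Delta))-f_\rho'(\Phi)+W\circ\Delta\|\le C\|\Delta\|^2.\tag{12}$$
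It follows that the gradient of $\mathcal K(\Gamma(\Delta))-\|\Delta\|_W^2/2$ has norm at most $C\|\Delta\|^2$. For feasible $\Delta$ and $\delta=\|\Delta-\Delta_k\|$, inequality (11) now yields
$$\mathcal K(\Gamma(\Delta))-\mathcal K(\Phi_k)\ge c\delta^2-C(\eta_k^2\delta+\delta^3).$$
For small $c_0$ and $\zeta_0$, the cubic term is absorbed and $\|\Gamma(\Delta)-\Phi_k\|\le2\delta$. This proves (9) when $\|\Gamma-\Phi\|\le c_0$.

Otherwise, strong convexity gives $\mathcal K(\Gamma)\ge c\|\Gamma-\Phi\|^2$, while $\mathcal K(\Phi_k)\le C\zeta_0^2$. So (9) holds after decreasing $\zeta_0$. Finally, (10) follows from (12), Lemma 1(iii) and the linear dependence of $\Delta_k$ on $r^k$. ∎

We now pass to $N=QN_0$ nodes. Write $\Phi^\uparrow=\Phi\otimes1_{N_0}1_{N_0}^\top$, and set $\Theta=\log\rho+\Phi^\uparrow$ and $P=\sigma(\Theta)/p$. Up to an additive constant, criterion (2) at $\log\rho+\Gamma$ equals $\rho\mathcal K_N(\Gamma)$, where $\mathcal K_N$ is defined like $\mathcal K$ with $\Phi^\uparrow$ in place of $\Phi$.

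Let $\Gamma\in\mathcal M_m$ have $\|\Gamma\|_{\max}\le\mu$, and let $\bar\Gamma$ be its $Q\times Q$ matrix of block averages. Averaging $\alpha$ and $Z$ within blocks shows that $\bar\Gamma\in\mathcal M_m$. Strong convexity gives
$$\mathcal K_N(\Gamma)\ge N_0^2\mathcal K(\bar\Gamma)+c\|\Gamma-\bar\Gamma^\uparrow\|^2.\tag{13}$$
For $m=m_k$, combining this with (9) gives
$$\mathcal K_N(\Gamma)-\mathcal K_N(\Phi_k^\uparrow)\ge c\|\Gamma-\Phi_k^\uparrow\|^2-CN_0^2\eta_k^4.\tag{14}$$
Thus every minimizer of dimension $m_k$ is block-constant, with $\|\bar\Gamma-\Phi_k\|\le C\eta_k^2$. For small $\zeta_0$, it lies in the interior of the window.

Put $w^\circ_{m_k}=\pi_k$, with all other weights zero. Then Assumption 1 holds, and (10) gives
$$\ell(w^\circ)\le CQ^{-2}a^{-4n}.\tag{15}$$
Since $M\le Q-2$, the Eckart–Young theorem gives
$$\|\Gamma-\Phi^\uparrow\|\ge N_0\zeta/3\qquad\text{for all }\Gamma\in\mathcal M_M.\tag{16}$$
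The fit of dimension $m_1$ is within distance $CN_0\zeta$. Hence $\ell_{\min}\asymp Q^{-2}\Lambda^{-2n}$. All three claims now follow for large $M$, because $n\asymp M$, $\Lambda<a^2$ and $\Lambda^{4-2\varepsilon}\le a^{4-\varepsilon^2}$. ∎

### S.3 Proof of Theorem 3

We use the following consequence of Theorem 5.2 of Lei and Rinaldo (2015).

**Lemma 4.** *Let $A'$ be an adjacency matrix with independent edges. Let $P'$ equal its mean off the diagonal, with $P'_{ii}\in[0,1]$. If $N\max_{ij}P'_{ij}\le\bar D$, then $\|A'-P'\|_2=O_p\{(\bar D+\log N)^{1/2}\}$.*

Take $\Phi$ from Section S.2 with $\rho=0$ and $\varepsilon=1/4$. We first perturb it to remove ties. For each $m$, the function
$$B\mapsto\max\Big\{\langle B,\Gamma\rangle-\sum_{i,l}e^{\Gamma_{il}}:\ \Gamma\in\mathcal M_m,\ \|\Gamma\|_{\max}\le\mu\Big\}$$
is finite and convex on symmetric $Q\times Q$ matrices. Every maximizer is a subgradient, so the maximizer is unique for almost every $B$.

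Choose $B$ close to $e^\Phi$ with a unique maximizer $\Gamma_m$ for every $m\le M$, and with entrywise logarithm $\log B\succ0$. Define
$$\ell'(w)=Q^{-2}\Big\|\sum_mw_me^{\Gamma_m}-B\Big\|^2.$$
As $B\to e^\Phi$, limit points of the maximizers are maximizers for $e^\Phi$. By (9), (10) and (16), we may therefore arrange that
$$\ell'(w^\circ)\le CQ^{-2}a^{-4n},\qquad \min_m\ell'(e_m)\ge cQ^{-2}\Lambda^{-2n}.\tag{17}$$

Set $\operatorname{logit}(P)=\log(\rho/p)+(\log B)^\uparrow$, which belongs to $\mathcal M_{Q-1}$. Then $pP/\rho=B^\uparrow+O(\rho)$ entrywise. From here on, $M$ is fixed and implied constants may depend on it.

Every $\Gamma\in\mathcal M_M$ with $\|\Gamma\|_{\max}\le\mu$ has nuclear norm $O(N)$. By Lemma 4 and $N\rho\ge\log N$, the sample criterion at $\log\rho+\Gamma$, divided by $\rho N^2$, equals
$$N^{-2}\sum_{i,j}(e^{\Gamma_{ij}}-B^\uparrow_{ij}\Gamma_{ij})+O(\rho)+o_p(1)$$
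uniformly in $\Gamma$, up to a term not involving $\Gamma$. The same expansion holds for each fold, with its rescaled $p$ and $\rho$.

Inequality (13) also applies to this limiting criterion. By compactness and uniqueness, for each $\eta>0$ there is $\rho_1$ such that, for $\rho\le\rho_1$,
$$\max_m\|(p/\rho)\widehat P_{(m)}-(e^{\Gamma_m})^\uparrow\|\le\eta N$$
with probability tending to one. The same bound holds for every $\widetilde P^{[k]}_{(m)}$. We take $\rho_1\le\eta$.

Condition on the index sets and on the edges outside $G_k$. The sum
$$\sum_{(i,j)\in G_k}(A_{ij}-P_{ij})(\widetilde P^{[k]}_{(m),ij}-P_{ij})$$
then has mean zero and variance $O(\rho^3N^2)$, so it is $o_p(\rho^2N^2)$. Applying the law of large numbers to the index sets in each block, we obtain, uniformly in $w$,
$$\Big(\frac p{\rho N}\Big)^2\Big\{CV(w)-\sum_{(i,j)\in\Psi_1}(A_{ij}-P_{ij})^2\Big\}=p\,\ell'(w)+O(\eta)+o_p(1),$$
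$$\Big(\frac p{\rho N}\Big)^2L(w)=(1-p)\ell'(w)+O(\eta)+o_p(1).$$
The first relation gives $\ell'(\widehat w)\le\ell'(w^\circ)+O(\eta)+o_p(1)$. Choose $\eta$ sufficiently small relative to $Q^{-2}a^{-4n}$. By (17), with probability tending to one,
$$\frac{L(\widehat w)}{\min_mL(e_m)}\le C(\Lambda/a^2)^{2n},$$
where $C$ does not depend on $M$. This is at most $e^{-cM}$ for large $M$. ∎

### S.4 Proof of Theorem 4

Let $M\to\infty$ in Section S.2, and let $N$ be the smallest multiple of $Q$ that is at least $a^{4n}$. Then $M\asymp\log N$, and (15) gives $L^*(w^\circ)=O(N)$. Since $\Lambda^n\le N^{1/4+\varepsilon/8}$, for large $N$ we have
$$N_0\zeta/3\ge N^{3/4-\varepsilon/3}.\tag{18}$$
This proves the eigenvalue claim.

Write $\widehat\Gamma_k=\widehat\Theta_{(m_k)}-\log\rho$. The matrix $\widehat\Gamma_k-\Phi_k^\uparrow$ has rank at most $2Q$. Optimality and Lemma 4 give, uniformly in $k$,
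$$\mathcal K_N(\widehat\Gamma_k)-\mathcal K_N(\Phi_k^\uparrow)\le\rho^{-1}\langle A(\Psi_1)-pP,\widehat\Gamma_k-\Phi_k^\uparrow\rangle\le O_p(\sqrt{NM})\,\|\widehat\Gamma_k-\Phi_k^\uparrow\|.$$
By (14), $\|\widehat\Gamma_k-\Phi_k^\uparrow\|\le CN_0\eta_k^2+O_p(\sqrt{NM})$. Averaging and using (10),
$$L(w^\circ)^{1/2}\le CN_0a^{-2n}+O_p(\sqrt{NM})=O_p(\sqrt{N\log N}).$$

For any $m\le M$, put $\Delta=\widehat\Theta_{(m)}-\Theta$. It has rank at most $2Q$ and entries bounded by $2\mu$. Thus $\Delta\circ\Delta$ has rank at most $4Q^2$ and nuclear norm at most $4\mu Q\|\Delta\|$. Applying Lemma 4 to the indicator matrix of $\Psi_2$ gives, uniformly in $m$,
$$\sum_{(i,j)\in\Psi_2}\Delta_{ij}^2\ge(1-p)\|\Delta\|^2-O_p(Q\sqrt N)\|\Delta\|.$$
By (16) and (18), $\|\Delta\|\ge N^{3/4-\varepsilon/3}\gg Q\sqrt N$. Since $\sigma'$ is bounded below on the window, $\min_mL(e_m)\ge cN^{3/2-2\varepsilon/3}$ with probability tending to one. This exceeds $N^{3/2-\varepsilon}$ for large $N$. ∎
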